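# The Direct Shooting Method Can Converge to the Wrong Costate at Every Positive Degree

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **Zhang and Huang showed that the states and costates of the direct shooting method converge whenever its controls converge to the optimal control. We determine when this proviso can be removed, for Optimal Control Problems (OCPs) with fixed terminal time, no path constraints and exact integration. We construct a minimum-energy problem with one state and two controls that is linear-quadratic after a smooth change of the controls and has exactly one extremal. For polynomial or piecewise polynomial controls (continuous or not) of any odd or sufficiently large degree, on any partition, the shooting problem has a strict local minimizer with costate error at least 1/2. The states of these minimizers nevertheless converge to the optimal state under refinement. Shifting the target covers the remaining positive degrees. This yields a classification for problems with a unique extremal whose Hamiltonian has one stationary control, a nondegenerate minimizer. With these parameterizations, all bounded sequences of stationary points give the right limiting state and costate if and only if the control is scalar or the degree is zero. A second problem, with six controls, gives stationary points with the exact state and a wrong costate for splines of any positive degree and any smoothness.**

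## I. INTRODUCTION

Most Optimal Control Problems (OCPs) met in engineering must be solved numerically. An indirect method solves the optimality conditions, whereas a direct method replaces the OCP by a Nonlinear Programming (NLP) problem [1]. An NLP solver returns a Karush-Kuhn-Tucker (KKT) point, in general at best a local minimizer, and the relation of this point to the optimality conditions of the OCP has to be proved. A direct method is called complete when its dual variables converge together with its primal variables [2].

The direct shooting method parameterizes the control alone and obtains the state by integration. Zhang and Huang [3] attach a costate to each KKT point and show that the KKT condition is a projection of the optimality condition of the OCP. They prove that the states and costates converge if the controls converge uniformly to the optimal control [3, Theorem 4]. To obtain convergence of the controls, they assume that each trial space holds only one optimal approximation [3, Theorem 5]. Their computations use global polynomials, linear interpolation and step functions, and the step functions give the least accurate costates. A related first-order equivalence with indirect methods is due to Ross [4].

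Other convergence theories carry a similar proviso. The theory of consistent approximations identifies strong accumulation points of stationary controls, when these exist [5][6]. A recent covector mapping theorem for Bernstein polynomials assumes convergence of the control polygons [7]. Error estimates under coercivity concern the discrete solution near the optimum [8].

Several failures of discretization are also known. Costates may converge while controls do not [9]. Integration and quadrature errors can distort the NLP and create local minima [10][11]. Higher-order controls can lose feasibility in the weak limit under control constraints [12]. The closest phenomenon to ours is the "false trap" of quantum control, a local minimum caused by truncating the control basis. In the experiments of Rach *et al.* [13], such traps disappear once the basis is large enough.

This suggests a question. Suppose that integration is exact and that the optimality conditions have only one solution. Does refinement then force bounded KKT points to deliver that solution? We give the following answers.

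1) With two controls it does not, at any positive degree, even for strict local minimizers and even if the optimal control lies in every trial space. Convergence of the states does not help (Theorem 1).

2) With six controls, false KKT points occur in every linear trial space that contains the constants and one function without plateaus. For splines of a fixed positive degree they are bounded independently of the knots (Theorem 2).

3) Among continuous or discontinuous piecewise polynomials, and on the regular problems of Definition 1, the proviso of [3] can be removed exactly for scalar controls and for step functions (Theorem 3).

We know of no earlier example in which such local minimizers persist as the degree tends to infinity. The construction uses two properties of the Chebyshev polynomials. For a large odd $n$, the composition $T_n(T_N)$ is almost orthogonal to all polynomials of degree $N$, whereas $T_n'(T_N)$ acts almost as a positive quadrature rule. The first property makes $T_N$ nearly stationary, and the second makes it stable.

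Section II gives the definitions and the polynomial estimates. Section III constructs the problem, and Section IV its false solutions. Section V proves the classification, and Section VI gives examples that can be checked by hand.

## II. PRELIMINARIES

### A. The OCP and the transformed NLP

**Problem 1**: Minimize

$$J=\varphi(x(1))+\int_0^1L(x,\boldsymbol u,t)\,\mathrm dt \tag{1}$$

over bounded measurable controls $\boldsymbol u(t)\in\mathbb R^m$, subject to

$$\dot x=f(x,\boldsymbol u,t),\qquad x(0)=x_0,\qquad g(x(1))=0. \tag{2}$$

The functions $L,f,\varphi,g$ are of class $C^2$.

Let $H=L+\lambda^{\mathrm T}f$. As in [3, Eqs. (117)-(119)], a control and a multiplier $\pi$ determine a costate by

$$\dot\lambda=-H_x,\qquad \lambda(1)=\varphi_x+g_x^{\mathrm T}\pi. \tag{3}$$

An *extremal* is a solution $(\boldsymbol u,x,\lambda,\pi)$ of Eqs. (2) and (3) with $H_{\boldsymbol u}=0$ almost everywhere.

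The direct shooting method restricts $\boldsymbol u$ to $S^m$, where $S\subset L^\infty[0,1]$ is a finite-dimensional linear space. A *KKT point* of the resulting NLP is a solution of Eqs. (2) and (3) with $\boldsymbol u\in S^m$ and

$$\int_0^1H_{\boldsymbol u}^{\mathrm T}\boldsymbol v\,\mathrm dt=0\qquad\text{for all }\boldsymbol v\in S^m. \tag{4}$$

In [3, Eq. (109)], the coordinates $p$ of $\boldsymbol u$ are computed from the gradient dynamic equation

$$\frac{\mathrm dp}{\mathrm d\tau}=-K(J_p+g_p^{\mathrm T}\pi),\qquad\text{with }\pi\text{ chosen so that }\frac{\mathrm dg}{\mathrm d\tau}=-K_gg. \tag{5}$$

Here $K$ and $K_g$ are constant symmetric positive-definite gains.

For a partition $\Delta$ of $[0,1]$ with largest step $h$, let $S(N,\Delta)$ be the piecewise polynomials of degree at most $N$. For $N\ge1$, continuity may or may not be imposed, and all our statements hold in both cases. Thus $N=0$ gives step functions, $N=1$ gives linear interpolation, and the trivial partition gives global polynomials.

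### B. Unconditional completeness

**Definition 1**: Problem 1 is *regular* if

i) for each $(x,\lambda,t)$, the function $H(x,\cdot,\lambda,t)$ has exactly one stationary point $\boldsymbol u^*(x,\lambda,t)$, this point is its global minimizer, and $H_{\boldsymbol{uu}}$ is positive-definite there;

ii) there is exactly one extremal $(\hat{\boldsymbol u},\hat x,\hat\lambda,\hat\pi)$, and it is optimal.

By uniqueness and the implicit function theorem, $\boldsymbol u^*$ is continuous.

**Definition 2**: A sequence of KKT points, one for each space $S_k$, is *bounded* if $\|\boldsymbol u_k\|_\infty+\|x_k\|_\infty+|\pi_k|$ is bounded. The spaces $S_k$ are *unconditionally complete for $m$ controls* if, for every regular problem with $m$ controls, every bounded sequence of KKT points satisfies $x_k\to\hat x$ and $\lambda_k\to\hat\lambda$ uniformly.

### C. Polynomial estimates

Let $N\ge1$, let $\mathcal P_N$ be the polynomials of degree at most $N$ on $[-1,1]$, and let $T_N(\cos\theta)=\cos N\theta$. Put $\theta_j=j\pi/N$ and $s_j=\cos\theta_j$. Define $\omega_0=\omega_N=1$ and $\omega_j=\pi N\sin\theta_j$ for $0<j<N$. We write

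$$\langle F\rangle=N^2\int_{-1}^1F(s)\,\mathrm ds,\qquad [\eta]^2=\sum_{j=0}^N\omega_j\,\eta(s_j)^2. \tag{6}$$

The letter $C$, and the constants implied by $O(\cdot)$ in Sections II-IV, denote absolute constants. The classical facts on trigonometric polynomials used below are in [14].

**Lemma 1**: *For every $\eta\in\mathcal P_N$,*

$$\|\eta\|_\infty+\langle|\eta|^3\rangle^{1/3}\le C[\eta],\qquad [\eta]^2\le C\langle\eta^2\rangle. \tag{7}$$

*Proof.* Put $a_j=|\eta(s_j)|$ and $d_j=1+\min(j,N-j)$. Then $d_j\le\omega_j\le\pi^2d_j$ and $N^2(s_i-s_{i+1})\le\pi^2d_i$. Trigonometric interpolation gives

$$\eta(\cos\theta)=\sum_{j=-N+1}^N\eta(s_{|j|})\,D(\theta-\theta_j),\qquad D(\theta)=\frac{\sin N\theta}{2N\tan(\theta/2)}.$$

Since $|D(\theta)|\le\min(1,1/(N|\theta|))$ for $|\theta|\le\pi$,

$$\max_{[s_{i+1},s_i]}|\eta|\le C\sum_{j=0}^N\frac{a_j}{1+|i-j|}. \tag{8}$$

The Cauchy-Schwarz inequality now bounds $\|\eta\|_\infty$.

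Next, $d_i^{1/3}\le d_j^{1/2}+|i-j|^{1/3}$. Hence, by Eq. (8), $\langle|\eta|^3\rangle^{1/3}$ is at most $C$ times the $\ell^3$ norm in $i$ of

$$\sum_j\frac{d_j^{1/2}a_j}{1+|i-j|}+\sum_j\frac{a_j}{(1+|i-j|)^{2/3}}.$$

Apply Young's inequality $\ell^2*\ell^{6/5}\subset\ell^3$ to both sums. In the first, the kernel is in $\ell^{6/5}$ and $\|d^{1/2}a\|_{\ell^2}\le[\eta]$. In the second, the kernel is in $\ell^2$, and Hölder's inequality gives $\|a\|_{\ell^{6/5}}\le\|d^{1/2}a\|_{\ell^2}\|d^{-1/2}\|_{\ell^3}\le C[\eta]$. This proves the first inequality.

For the second, $Z=\eta(\cos\theta)^2\sin\theta$ is an odd trigonometric polynomial of degree at most $2N+1$. Bernstein's inequality in $L^1$ gives

$$\sum_{0<j<N}Z(\theta_j)\le\frac N\pi\int_0^\pi|Z|\,\mathrm d\theta+\int_0^\pi|Z'|\,\mathrm d\theta\le CN\int_{-1}^1\eta^2\,\mathrm ds.$$

This bounds the interior terms of $[\eta]^2$. Expansion in Legendre polynomials gives $\eta(\pm1)^2\le\frac12(N+1)^2\int_{-1}^1\eta^2\,\mathrm ds$, which bounds the other two terms. ■

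**Lemma 2**: *Let $q\in\mathcal P_{2N}$, and let $\nu\ge4$ be an integer. Then*

$$\langle T_\nu(T_N)\,q\rangle=-\sum_{l\ge0}\nu^{-2l-2}\left(A_l+(-1)^{\nu N}B_l\right). \tag{9}$$

*Here $A_l$ and $B_l$ do not depend on $\nu$, $A_0=q(1)$, $B_0=q(-1)$, and $|A_l|,|B_l|\le(2l+1)9^l\|q\|_\infty$. Moreover,*

$$\langle T_\nu'(T_N)\,q\rangle=\nu\sum_{0<j<N}(-1)^{j(\nu-1)}\omega_jq(s_j)+q(1)+(-1)^{N(\nu-1)}q(-1)+O(\nu^{-1}\|q\|_\infty). \tag{10}$$

*Proof.* Let $Z=q(\cos\theta)\sin\theta$ and $M=\nu N$. Then $Z$ is a sine polynomial of degree at most $2N+1<M$, and the left side of Eq. (9) equals $N^2\int_0^\pi Z\cos M\theta\,\mathrm d\theta$. For $j<M$,

$$\int_0^\pi\sin j\theta\cos M\theta\,\mathrm d\theta=-\left(1-(-1)^{j+M}\right)\sum_{l\ge0}\frac{j^{2l+1}}{M^{2l+2}}.$$

By linearity, Eq. (9) holds with

$$A_l=(-1)^lN^{-2l}Z^{(2l+1)}(0),\qquad B_l=(-1)^{l+1}N^{-2l}Z^{(2l+1)}(\pi).$$

Since $\sin\theta$ vanishes at $0$ and $\pi$, the Leibniz rule and Bernstein's inequality bound both derivatives by

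$$\left((2N+1)^{2l+1}-(2N)^{2l+1}\right)\|q\|_\infty\le(2l+1)(3N)^{2l}\|q\|_\infty.$$

For Eq. (10), let $i$ run over the integers with the parity of $\nu-1$. From $T_\nu'(\cos\theta)=\nu\sin\nu\theta/\sin\theta$ we get

$$T_\nu'(T_N)=\nu\sum_{|i|<\nu}T_{|i|N}.$$

The function $q(\cos\theta)|\sin\theta|$ has an absolutely convergent Fourier series, whose coefficient of index $k$ is $\frac1\pi\int_{-1}^1T_{|k|}q\,\mathrm ds$. Averaging this series over $\theta_0,\dots,\theta_{2N-1}$ with the signs $(-1)^{j(\nu-1)}$ gives

$$\sum_i\langle T_{|i|N}\,q\rangle=\sum_{0<j<N}(-1)^{j(\nu-1)}\omega_jq(s_j).$$

It remains to subtract the terms with $|i|>\nu$. By Eq. (9), each of them equals

$$-i^{-2}\left(q(1)+(-1)^{N(\nu-1)}q(-1)\right)+O(i^{-4}\|q\|_\infty).$$

Since $2\nu\sum_{i>\nu}i^{-2}=1+O(\nu^{-1})$ over this parity class, Eq. (10) follows. ■

## III. A MINIMUM-ENERGY PROBLEM WITH ONE EXTREMAL

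### A. The input map

Let $n$ be an odd integer and put $\epsilon=n^{-4}$. We require finitely many times that $n$ exceed an absolute constant, and then fix it. It never depends on the degree $N$ or on the partition. Define

$$r=c_1T_n+c_3T_{3n}+c_5T_{5n},\qquad(c_1,c_3,c_5)=\tfrac1{384}(2,-243,625). \tag{11}$$

The coefficients satisfy

$$\sum c_i=1,\qquad\sum ic_i>1,\qquad\sum c_ii^{-2}=\sum c_ii^{-4}=0. \tag{12}$$

Let $\kappa=2/\sum c_i^2$ and $\phi=1-\kappa r^2$. Then $\phi$ is a combination of $T_{2n},T_{4n},\dots,T_{10n}$ with coefficients independent of $n$, and it has no $T_0$ term.

Let $w(u)=\int_0^ur$. On $|u|\le1+n^{-2}$ we have $|T_\nu(u)|\le\cosh(\sqrt2\,\nu/n)$. Markov's inequality and the formula for the primitive of $T_\nu$ therefore give, on this interval,

$$|w|\le C/n,\qquad|r^{(l)}|\le Cn^{2l}\quad(0\le l\le3). \tag{13}$$

On the rectangle $R=\{|u|\le1+\epsilon/2,\ |v|\le\epsilon/2\}$, define

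$$b(u,v)=u-\epsilon\kappa v\,r(u),\qquad W(u,v)=4+w(b(u,v))+\epsilon v+\tfrac12v^2. \tag{14}$$

By Eq. (13), on $R$ we have $|b|\le1+\epsilon$, $b_u\ge1/2$ and $W\ge3$. The derivatives of $b$ up to order three are bounded by $C$, so the third derivatives of $W$ are bounded by $Cn^4$. On the line $v=0$,

$$W_u=r,\quad W_v=\epsilon\phi,\quad W_{uu}=r',\quad W_{uv}=\epsilon\phi',\quad W_{vv}=1+O(n^{-6}). \tag{15}$$

**Lemma 3**: *There is a $C^\infty$ diffeomorphism $\Psi=(\Psi_1,\Psi_2)$ of $\mathbb R^2$, with $D\Psi$ and $(D\Psi)^{-1}$ bounded, such that on $R$*

$$\tfrac12|\Psi|^2=W,\qquad\Psi_1\ge1,\qquad\Psi_2=1+b.$$

*Proof.* Multiply $r$ by a cutoff equal to 1 for $|u|\le1+n^{-2}/2$ and to 0 for $|u|\ge1+n^{-2}$. This gives a function $\tilde r$ with $|\tilde r'|\le Cn^2$. Choose $\beta\in C_c^\infty(\mathbb R)$ with $|\beta|\le2$ and $\beta(v)=v$ on $[-1,1]$. Extend $b$ to the plane by $b=u-\epsilon\kappa\beta(v)\tilde r(u)$. Then $b_u\ge1/2$ everywhere, so $(u,v)\mapsto(b,v)$ is a diffeomorphism. It is the identity outside a compact set.

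Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(b)=w(b)-\frac12(1+b)^2$ for $|b|\le1+\epsilon$. Choose smooth functions $\alpha_1,\alpha_2$ with positive derivatives, affine near $\pm\infty$, such that

$$\alpha_1(v)=\epsilon v+\tfrac12v^2\quad(|v|\le\epsilon/2),\qquad\alpha_2(y)=\sqrt{8+2y}\quad(|y|\le3).$$

Set

$$\Psi=\big(\alpha_2(\alpha_1(v)+\chi(b)),\ 1+b\big).$$

In the variables $(b,v)$ this is a triangular diffeomorphism whose derivative and inverse derivative are bounded. On $R$ we have $|\alpha_1(v)+\chi(b)|\le3$, and the three claims follow by substitution. ■

### B. OCP definition

**Problem 2**: Given a target $\xi\in\mathbb R$, find $\boldsymbol u=(u,v)$ that solves

$$\min\ \frac12\int_0^1|\Psi(\boldsymbol u)|^2\,\mathrm dt,\qquad\dot x=\Psi_2(\boldsymbol u),\quad x(0)=0,\quad x(1)=\xi. \tag{16}$$

In the variable $z=\Psi(\boldsymbol u)$, this is the minimum-energy transfer of a single integrator.

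**Proposition 1**: *Problem 2 is regular. Its solution is the constant control $\hat{\boldsymbol u}=\Psi^{-1}(0,\xi)$, with $\hat x=\xi t$, $\hat\lambda=\hat\pi=-\xi$ and $\hat J=\xi^2/2$.*

*Proof.* We have $H=\frac12|\Psi|^2+\lambda\Psi_2$ and

$$H_{\boldsymbol u}=D\Psi^{\mathrm T}\,(\Psi_1,\ \Psi_2+\lambda)^{\mathrm T}. \tag{17}$$

The only stationary point is $\Psi^{-1}(0,-\lambda)$. It is the global minimizer, and the Hessian there is $D\Psi^{\mathrm T}D\Psi$. By Eq. (3), $\lambda\equiv\pi$, and the terminal condition forces $\lambda=-\xi$. The Cauchy-Schwarz inequality shows that $\hat{\boldsymbol u}$ is the unique optimal control. ■

**Remark 1**: Before parameterization, the gradient dynamics solve Problem 2 from every bounded initial guess. Consider $\partial_\tau\boldsymbol u=-H_{\boldsymbol u}$ with $\mathrm dg/\mathrm d\tau=-K_gg$. Put $y=z+(0,\pi)$ and $V=\frac12\|z-\hat z\|_{L^2}^2$. Then

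$$\frac{\mathrm dV}{\mathrm d\tau}=-\|D\Psi^{\mathrm T}y\|_{L^2}^2+(\pi-\hat\pi)K_gg,\qquad\|y\|_{L^2}^2=2V+2(\pi-\hat\pi)g+(\pi-\hat\pi)^2.$$

Hence $\mathrm dV/\mathrm d\tau\le-k_1V+k_2g^2$ for some $k_1,k_2>0$, and $V$ decays exponentially. The false solutions below are thus created by the parameterization.

## IV. FALSE SOLUTIONS OF THE DIRECT SHOOTING METHOD

### A. The global parameterization

We first work on $[-1,1]$. Let

$$\xi_N=1+\frac12\int_{-1}^1T_N\,\mathrm ds=\begin{cases}1,&N\text{ odd},\\1-1/(N^2-1),&N\text{ even}.\end{cases} \tag{18}$$

For $X=(\eta,v)\in\mathcal P_N^2$, put $\|X\|^2=[\eta]^2+\langle v^2\rangle$. By Lemma 1,

$$\|X\|_\infty+\langle|X|^3\rangle^{1/3}\le C\|X\|,\qquad[v]\le C\|X\|,\qquad\|(1,0)\|\le CN. \tag{19}$$

**Proposition 2**: *Let $N\ge1$ and $|\xi-\xi_N|\le n^{-7}/N$. There are $X^*\in\mathcal P_N^2$ with $\|X^*\|<n^{-5}$ and $\mu\in\mathbb R$ with $|\mu|\le1/(10N)$ such that $U=(T_N,0)+X^*$ has the following properties.*

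*i) $U$ takes its values in the interior of $R$, and $\frac12\int_{-1}^1(1+b(U))\,\mathrm ds=\xi$.*

*ii) $U$ is a stationary point of $\int_{-1}^1(W+\mu b)\,\mathrm ds$ on $\mathcal P_N^2$, with positive-definite Hessian.*

*Proof.* Let $\mathbb B$ be the ball $\|X\|\le n^{-5}$. For $X\in\mathbb B$, Eq. (19) shows that $(T_N,0)+X$ takes its values in the interior of $R$. Define on $\mathbb B$

$$E(X)=\langle W(T_N+\eta,v)\rangle,\qquad G(X)=\langle b(T_N+\eta,v)\rangle.$$

*First variation.* By Eq. (15),

$$E'(0)X=\langle r(T_N)\eta\rangle+\epsilon\langle\phi(T_N)v\rangle.$$

Apply Eq. (9) with $\nu=n,3n,5n$. These numbers are odd, so the sign $(-1)^{\nu N}$ is the same for all three. By Eq. (12) the terms $l=0$ and $l=1$ cancel, and $|\langle r(T_N)\eta\rangle|\le Cn^{-6}\|\eta\|_\infty$. Equation (9) also gives $|\langle\phi(T_N)v\rangle|\le Cn^{-2}\|v\|_\infty$. Therefore

$$|E'(0)X|\le Cn^{-6}\|X\|. \tag{20}$$

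*Second variation.* By Eq. (15),

$$E''(0)(X,X)=\langle r'(T_N)\eta^2\rangle+2\epsilon\langle\phi'(T_N)\eta v\rangle+(1+O(n^{-6}))\langle v^2\rangle.$$

Equations (10), (12) and (7) give

$$\langle r'(T_N)\eta^2\rangle=n\Big(\sum ic_i\Big)\sum_{0<j<N}\omega_j\eta(s_j)^2+\eta(1)^2+\eta(-1)^2+O(n^{-1}[\eta]^2).$$

This lies between $(1-C/n)[\eta]^2$ and $Cn[\eta]^2$. Likewise, Eq. (10) gives $|\langle\phi'(T_N)\eta v\rangle|\le Cn[\eta][v]$, so the mixed term is $O(n^{-3}\|X\|^2)$.

For $Y\in\mathbb B$, the bound on the third derivatives of $W$, Hölder's inequality and Eq. (19) give

$$|(E''(Y)-E''(0))(X,X)|\le Cn^4\langle|Y||X|^2\rangle\le Cn^4\|Y\|\|X\|^2\le Cn^{-1}\|X\|^2.$$

Thus, for large $n$ and all $Y\in\mathbb B$,

$$\tfrac12\|X\|^2\le E''(Y)(X,X)\le Cn\|X\|^2. \tag{21}$$

*Minimization.* The integral condition in i) reads $G=2N^2(\xi-1)$. The point $X^0=(\xi-\xi_N,0)$ satisfies it, and $\|X^0\|\le Cn^{-7}$. Let $X^*$ minimize $E$ over the points of $\mathbb B$ that satisfy this condition. By Eqs. (20) and (21),

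$$E(X^0)-E(0)\le Cn^{-13},\qquad E(X)-E(0)\ge\tfrac14n^{-10}-Cn^{-11}\quad(X\in\partial\mathbb B).$$

For large $n$, therefore, $X^*$ lies in the interior of $\mathbb B$.

*The multiplier.* Since $G'(X^*)(1,0)=\langle b_u\rangle\ge N^2$, there is a number $\mu$ with $E'(X^*)+\mu G'(X^*)=0$. Equations (20) and (21) give $|E'(X^*)X|\le Cn^{-4}\|X\|$. Taking $X=(1,0)$ yields

$$|\mu|\le Cn^{-4}/N\le1/(10N).$$

Finally, by Hölder's inequality,

$$|\mu G''(X^*)(X,X)|\le C|\mu|\langle|X|^2\rangle\le C|\mu|N^{2/3}\|X\|^2\le Cn^{-4}\|X\|^2.$$

Together with Eq. (21), this shows that $E''(X^*)+\mu G''(X^*)$ is positive-definite. ■

### B. The local parameterization

**Theorem 1**: *Let $N\ge1$ and $|\xi-\xi_N|\le n^{-7}/N$. In particular, the single target $\xi=1$ is admitted for every odd $N$ and every sufficiently large $N$. For every partition $\Delta$, the NLP of Problem 2 on $S(N,\Delta)$ has a KKT point with $\|\boldsymbol u\|_\infty\le2$ and the following properties.*

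*i) The constraint gradient is nonzero and the Hessian of the Lagrangian is positive-definite. The point is a strict local minimizer and a locally exponentially stable equilibrium of Eq. (5).*

*ii) The state satisfies $\|x-\hat x\|_\infty\le ChN^{-2/3}$.*

*iii) The costate is a constant with $|\lambda|\le1/(10N)$, and*

$$|\lambda-\hat\lambda|\ge\tfrac12,\qquad J\ge\hat J+2,\qquad|H_{\boldsymbol u}(t)|\ge c\quad\text{for all }t, \tag{22}$$

*where $c>0$ depends only on $\Psi$.*

*Proof.* Map the subintervals of $\Delta$ affinely onto $[-1,1]$ with alternating orientations. On each subinterval let $\boldsymbol u$ be the pull-back of $U$ from Proposition 2. The alternation makes $\boldsymbol u$ continuous. The mean of $\Psi_2(\boldsymbol u)$ on each subinterval is $\xi$, so $x=\hat x$ at every partition point. In particular, $\boldsymbol u$ is feasible. Take $\lambda=\pi=\mu$.

On the discontinuous piecewise polynomials near $\boldsymbol u$, the Lagrangian is a constant plus a sum of positive multiples of the functional in Proposition 2 ii), one for each subinterval. It is therefore stationary at $\boldsymbol u$ with positive-definite Hessian. Both properties pass to the continuous subspace, so $\boldsymbol u$ is a strict local minimizer in either space. The derivative of the constraint in the constant direction $(1,0)$ is $\int_0^1b_u\,\mathrm dt\ge1/2$.

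Let $Q$ be the Hessian of the Lagrangian in the coordinates $p$. The linearization of Eq. (5) has the form

$$\dot e=-K(Qe+g_p^{\mathrm T}\delta\pi),\qquad g_p\dot e=-K_gg_pe.$$

The kernel of $g_p$ is invariant, and on it the derivative of $e^{\mathrm T}K^{-1}e$ is $-2e^{\mathrm T}Qe$. On the quotient the linearization acts as $-K_g$. All eigenvalues thus have negative real part, which proves i).

For ii), note that $1+b(U)-\xi=T_N+O(|X^*|)+O(1/N)$ pointwise. The integral of $T_N$ over any subinterval of $[-1,1]$ is $O(1/N)$. By Eq. (19) and Hölder's inequality, $\int_{-1}^1|X^*|\,\mathrm ds\le CN^{-2/3}$. Rescaling to a subinterval of length at most $h$ proves ii).

For iii), we have $\frac23-n^{-7}\le\xi\le1+n^{-7}$. Hence $|\mu+\xi|\ge1/2$ and $\hat J<1$, whereas $W\ge3$ gives $J\ge3$. The last bound follows from Eq. (17), because $\Psi_1\ge1$ on $R$ and $(D\Psi)^{-1}$ is bounded. ■

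**Remark 2**: Theorem 1 does not contradict [3, Theorem 4], since these controls stay away from $\hat{\boldsymbol u}$. It shows that control convergence can be neither omitted from that theorem nor replaced by state convergence. The global minimizer of each NLP is $\hat{\boldsymbol u}$ itself. Thus exact representability of the optimal control, full rank and bounded multipliers do not make a local solver complete.

### C. Other linear parameterizations

With more controls, false KKT points can be built without using any structure of the trial space. We do not claim that these points are local minimizers.

Take controls $u_1,u_2\in\mathbb R$ and $v,z\in\mathbb C$, so that $m=6$. Let $\rho:\mathbb C\to\mathbb C$ be smooth, with $|\rho|\le3/4$ and $\rho(v)=v$ for $|v|\le1/2$. Let $\gamma$ be smooth and convex, with $\gamma=0$ on $[0,4]$ and $\gamma'=1/2$ on $[9,\infty)$. Put

$$\zeta=z\,\overline{(e^{\mathrm iu_1}-\rho(v))},\qquad Y=(\operatorname{Re}\zeta,\ u_2,\ \operatorname{Im}\zeta,\ \operatorname{Re}v,\ \operatorname{Im}v,\ \arctan u_1).$$

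**Problem 3**: Solve

$$\min\int_0^1\left(3Y_1+\gamma(|Y|^2)\right)\mathrm dt,\qquad\dot x=u_2,\quad x(0)=0,\quad x(1)=1. \tag{23}$$

**Theorem 2**: *Problem 3 is regular. Let $S\subset L^\infty[0,1]$ be finite-dimensional, and suppose that it contains the constants and a function whose level sets all have measure zero. Then the NLP has a KKT point with nonzero constraint gradient, $x=\hat x$ and $\lambda=\hat\lambda+1$. If $S$ is a spline space of degree $d\ge1$, with any knots and any smoothness, the control can be bounded by a constant depending only on $d$.*

*Proof.* The map $\boldsymbol u\mapsto Y$ is a diffeomorphism onto $\mathbb R^5\times(-\pi/2,\pi/2)$, and $H=3Y_1+\lambda Y_2+\gamma(|Y|^2)$ is convex in $Y$. Stationarity means

$$2\gamma'(|Y|^2)\,Y=-(3,\lambda,0,0,0,0).$$

Since $0\le2\gamma'\le1$, this forces $|Y|\ge3$ and hence $Y=-(3,\lambda,0,0,0,0)$. The Hessian in $Y$ is at least the identity there. The terminal condition gives $\hat u_2=1$, $\hat x=t$ and $\hat\lambda=-1$. For every feasible control, $J+\hat\lambda=\int_0^1H(\boldsymbol u,\hat\lambda)\,\mathrm dt$, so this extremal is optimal. Thus Problem 3 is regular.

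Let $P$ be the $L^2$ projection onto the complexification of $S$. Suppose that $u_1\in S$ satisfies

$$\|Pe^{\mathrm iu_1}\|_\infty\le\tfrac12. \tag{24}$$

Take $u_2=1$, $v=Pe^{\mathrm iu_1}$, $z=0$ and $\lambda=0$. Then $x=t$, and $|Y|^2\le1+\frac14+\frac{\pi^2}4<4$, so the term $\gamma$ contributes nothing to $H_{\boldsymbol u}$. The derivatives of $H$ in $u_1,u_2,v$ vanish. The derivative in a direction $\delta z$ is

$$3\operatorname{Re}\big(\delta z\,\overline{(e^{\mathrm iu_1}-Pe^{\mathrm iu_1})}\big),$$

and its integral is zero whenever the components of $\delta z$ lie in $S$. Hence Eq. (4) holds. The constraint gradient is nonzero in the direction $\delta u_2=1$. It remains to find $u_1$.

Let $u_0\in S$ have null level sets, and let $e_l$ be an orthonormal basis of $S$. Each function $a\mapsto\int_0^1e^{\mathrm iau_0}e_l\,\mathrm dt$ is the Fourier transform of a finite measure without atoms. By Wiener's theorem [14], its mean square over $[-A,A]$ tends to zero as $A\to\infty$. Some $a$ therefore makes these finitely many integrals simultaneously as small as we wish, and then $u_1=au_0$ satisfies Eq. (24).

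Now let $S$ be a spline space. Let $B_j$ be its B-splines, with supports $I_j=[t_j,t_{j+d+1}]$ and $\sum B_j=1$, and put $M_j=B_j/\int B_j$. Shadrin's theorem [15] states that the inverse of the matrix $(\int M_iB_j)$ has $\ell^\infty$ norm bounded in terms of $d$ alone. Consequently

$$\|PF\|_\infty\le C_d\max_j\Big|\int_0^1FM_j\,\mathrm dt\Big|.$$

Take $u_0=\sum(-1)^jB_j$, so that $|u_0|\le1$. Fix $j$ and rescale $I_j$ to $[0,1]$. Let $q=\sum q_lt^l$ be the polynomial piece of $u_0$ on a knot interval inside $I_j$. For each $B_i$ that is nonzero on this interval, the polar form of $q$ at $(t_{i+1},\dots,t_{i+d})$ equals the coefficient $(-1)^i$ [16]. Since $d\ge1$, this applies to $i=j$ and to one of $i=j\pm1$, and all the arguments involved lie in $[0,1]$. The polar form of each monomial takes values in $[0,1]$ there, so $\sum_{l\ge1}|q_l|\ge2$.

Van der Corput's estimate for polynomials [17] bounds the integral of $e^{\mathrm iaq}$ over any subinterval of $[0,1]$ by $C_d(a\sum_{l\ge1}|q_l|)^{-1/d}$. There are at most $d+1$ pieces, and the rescaled $M_j$ has supremum and variation at most $C_d$. Integration by parts gives $|\int e^{\mathrm iau_0}M_j|\le C_da^{-1/d}$. Thus Eq. (24) holds for $u_1=au_0$ with $a$ depending only on $d$. ■

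## V. THE COMPLETENESS THEOREM

### A. Two positive cases

The next proof uses standard tools: compactness of discrete extremals, as in [18], and a monotonicity argument of Leray-Lions type.

**Proposition 3**: *The spaces $S_k$ are unconditionally complete for $m$ controls in each of the following cases.*

*i) $S_k=S(0,\Delta_k)$ with $h_k\to0$, and $m$ is arbitrary.*

*ii) $m=1$, and every continuous function is the $L^1$ limit of a sequence $v_k\in S_k$.*

*Proof.* Take a bounded sequence of KKT points of a regular problem. By Eqs. (2) and (3), the functions $x_k$ and $\lambda_k$ are uniformly bounded and uniformly Lipschitz. Every subsequence thus has a further subsequence along which $x_k\to x$ and $\lambda_k\to\lambda$ uniformly and $\pi_k\to\pi$. Put

$$\boldsymbol u(t)=\boldsymbol u^*(x(t),\lambda(t),t),\qquad F(\boldsymbol a,t)=H_{\boldsymbol u}(x(t),\boldsymbol a,\lambda(t),t).$$

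Both functions are continuous, and $F(\boldsymbol a,t)=0$ only for $\boldsymbol a=\boldsymbol u(t)$.

In case i), the function $H_{\boldsymbol u}(x_k,\boldsymbol u_k,\lambda_k,t)$ is uniformly Lipschitz on each subinterval. By Eq. (4) it has mean zero there, so it is $O(h_k)$. Hence $F(\boldsymbol u_k(t),t)\to0$ uniformly. By compactness, $\boldsymbol u_k\to\boldsymbol u$ uniformly.

In case ii), choose $v_k\in S_k$ with $v_k\to u$ in $L^1$. Using $u_k-v_k$ in Eq. (4) gives

$$\int_0^1F(u_k(t),t)\,(u_k(t)-u(t))\,\mathrm dt\to0.$$

The scalar function $F(\cdot,t)$ has one zero, at which its derivative is positive. Hence $F(a,t)(a-u(t))>0$ for $a\ne u(t)$. By compactness, for each $\delta>0$ the integrand has a positive lower bound, independent of $k$, on the set where $|u_k-u|\ge\delta$. So $u_k\to u$ in measure.

In both cases we may pass to the limit in the integral forms of Eqs. (2) and (3). The limit is an extremal, and hence is the unique one. Since the first subsequence was arbitrary, the whole sequence converges. ■

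### B. The classification

**Theorem 3**: *Let $S_k=S(N_k,\Delta_k)$ with $h_k/(N_k+1)\to0$. These spaces are unconditionally complete for $m$ controls if and only if $m=1$ or $N_k=0$ for all large $k$. The statement remains true if Definition 2 admits only those KKT points that are strict local minimizers.*

*Proof.* By Jackson's theorem on each subinterval, with a linear correction when continuity is imposed, $S_k$ approximates every Lipschitz function uniformly to within $O(h_k/(N_k+1))$. Sufficiency therefore follows from Proposition 3.

Conversely, let $m\ge2$ and let $N_k\ge1$ for infinitely many $k$. Along a subsequence, either $N_k$ is a constant $N\ge1$ or $N_k\to\infty$. Take Problem 2 with $\xi=\xi_N$ in the first case and $\xi=1$ in the second. If $m>2$, add half the squared norm of the remaining controls to the running cost. This preserves regularity and strict local minimality.

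For all large $k$ in the subsequence, use the minimizers of Theorem 1. For the other indices, use $\hat{\boldsymbol u}$. The resulting sequence of strict local minimizers is bounded, and by Eq. (22) its costates do not converge to $\hat\lambda$. ■

**Remark 3**: By Theorem 2, no sequence of spline spaces of a fixed positive degree is unconditionally complete for $m\ge6$, whatever the smoothness.

## VI. ILLUSTRATIVE EXAMPLES

The map $\Psi$ is elaborate because it must work for all degrees at once. For linear interpolation alone, a Rosenbrock-type cost is enough.

**Example 1**: Consider

$$\min\int_0^1\left(\tfrac12u^2+\tfrac{75}{128}(v-7u^4+8u^2)^2\right)\mathrm dt,\qquad\dot x=u,\quad x(0)=0,\quad x(1)=\xi.$$

The argument of Proposition 1 shows that this problem is regular, with $\hat u=\xi$ and $\hat\lambda=-\xi$.

On one subinterval, write $u=\bar u+\sqrt y\,s$ with $s\in[-1,1]$. The best linear $v$ is the projection of $7u^4-8u^2$ onto the linear functions. The monic Legendre polynomials of degrees 2, 3 and 4 have mean squares $4/45$, $4/175$ and $64/11025$. With this $v$, the mean cost on the subinterval is

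$$F(\bar u,y)=\frac{\bar u^2}2+\frac y6+\frac5{24}y^2(21\bar u^2+3y-4)^2+\frac{21}2\bar u^2y^3+\frac{y^4}6.$$

At $(0,1)$ we have $F=13/24$, the gradient vanishes, and the Hessian is $\operatorname{diag}(9/2,\,7/6)$. For small $\xi$, the implicit function theorem gives $y(\xi)$ near 1 with $F_y(\xi,y(\xi))=0$.

Alternating the orientations as in Theorem 1 produces a zigzag control that is a strict local minimizer on every partition. Its state is within $O(h)$ of $\hat x$, and its costate is

$$\lambda=-F_{\bar u}(\xi,y(\xi))=-\tfrac92\,\xi+O(\xi^3).$$

For small $\xi\neq0$ this is about 4.5 times the true costate, however fine the partition.

**Example 2**: Consider Problem 2 with $\xi=1$ and trigonometric polynomials as controls. The control $\boldsymbol u=(\cos2\pi Nt,\,0)$ is feasible. With $\lambda=0$, Eq. (15) gives $H_{\boldsymbol u}=(r(u),\epsilon\phi(u))$, which contains only frequencies of at least $nN$. Hence $\boldsymbol u$ is a KKT point for every trigonometric degree from $N$ to $nN-1$, with costate error exactly 1.

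In contrast, take polynomial controls of degree $N$ and evaluate both integrals of Problem 2 by the $(N+1)$-point Gauss rule, as a pseudo-spectral method does. The nodal values of the control are then independent parameters, so the KKT condition gives $H_{\boldsymbol u}=0$ at every node. The only KKT point is the exact solution. On this problem, the false solutions are present with exact integration and absent with the Gauss rule.

## VII. CONCLUSION

The completeness theorem of [3] assumes that the computed controls converge. For regular problems, bounded KKT sequences and continuous or discontinuous piecewise polynomials, this assumption can be removed exactly when the control is scalar or the degree is zero. In every other case, a stable local minimizer can give the right limiting state and the wrong costate. Of the parameterizations compared in [3], the step approximation is therefore the only unconditionally complete one for vector controls. The costate of [3] does expose the false minimizers of Theorem 1, because $H_{\boldsymbol u}$ stays away from zero at every time.

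We have not estimated the basins of attraction of these minimizers, nor shown that warm-started refinement can remain trapped. It also remains open whether smooth splines admit false local minimizers with only two controls.

## REFERENCES

[1] J. T. Betts, "Survey of numerical methods for trajectory optimization," *J. Guid. Control Dyn.*, vol. 21, 1998.

[2] I. M. Ross and F. Fahroo, "A perspective on methods for trajectory optimization," AIAA Paper 2002-4727, 2002.

[3] S. Zhang and J.-T. Huang, "The direct shooting method is a complete method," arXiv:2103.14791, 2021.

[4] I. M. Ross, "A direct shooting method is equivalent to an indirect method," arXiv:2003.02418, 2020.

[5] E. Polak, "On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems," *Math. Program.*, vol. 62, 1993.

[6] A. Schwartz and E. Polak, "Consistent approximations for optimal control problems based on Runge-Kutta integration," *SIAM J. Control Optim.*, vol. 34, 1996.

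[7] V. Cichella, I. Kaminer, C. Walton, N. Hovakimyan and A. Pascoal, "Costate estimation and covector mapping for Bernstein polynomial direct methods in optimal control," arXiv:2611.00250, 2026.

[8] W. W. Hager, "Runge-Kutta methods in optimal control and the transformed adjoint system," *Numer. Math.*, vol. 87, 2000.

[9] F. Fahroo and I. M. Ross, "Convergence of the costates does not imply convergence of the control," *J. Guid. Control Dyn.*, vol. 31, 2008.

[10] P. Sharma, J. Y. M. Goh, B. Açıkmeşe and F. Djeumou, "Transcription-induced failure modes in 6-DOF rocket landing trajectory optimization," arXiv:2605.08420, 2026.

[11] A. Autran, "Quadrature-induced local minima in structure-preserving Lotka-Volterra control," arXiv:2611.20131, 2026.

[12] D. Wachsmuth and G. Wachsmuth, "How not to discretize the control," arXiv:1603.07099, 2016.

[13] N. Rach, M. M. Müller, T. Calarco and S. Montangero, "Dressing the chopped-random-basis optimization: a bandwidth-limited access to the trap-free landscape," arXiv:1506.04601, 2015.

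[14] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.

[15] A. Yu. Shadrin, "The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture," *Acta Math.*, vol. 187, 2001.

[16] L. Ramshaw, "Blossoms are polar forms," *Comput. Aided Geom. Design*, vol. 6, 1989.

[17] E. M. Stein and S. Wainger, "Oscillatory integrals related to Carleson's theorem," *Math. Res. Lett.*, vol. 8, 2001.

[18] I. Chryssoverghi and A. Bacopoulos, "Discrete approximation of relaxed optimal control problems," *J. Optim. Theory Appl.*, vol. 65, 1990.
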